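\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\oo}{\mathbf o}
\title{\textbf{The Cost of Beating the Threshold\\ for \(k\)-Submodular Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen showed that approximating the maximum of a monotone \(k\)-submodular
function on \(n\) elements within \(\alpha=\frac{k}{2k-1}+\varepsilon\) takes
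at least about \(e^{\varepsilon^2n/8}\) value queries. We prove a stronger
lower bound, together with an algorithm whose exponent is at most \(9/4\)
times as large, for all \(k\) and \(\alpha\). The true exponent is
\(\Theta(n\varepsilon\ln(1+k\varepsilon))\), and our lower bound is
asymptotically exact as \(k\varepsilon\to\infty\). In particular, a fixed
ratio \(\alpha>1/2\) costs \(k^{(2\alpha-1+o(1))n}\) queries as
\(k,n\to\infty\). For quantum queries both exponents are halved.
We also remove the oracle. For functions given by circuits, no
polynomial-time algorithm beats \(\frac{k}{2k-1}\) unless
\(\mathrm{NP}=\mathrm{RP}\), and the running time \(k^{(2\alpha-1)n}\) is
optimal under the randomized Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
Fix \(k\ge2\) and a set \(V\) of \(n\) elements. An \emph{assignment} is a
vector \(\x\in\{0,1,\ldots,k\}^V\). Its support \(\supp(\x)\) consists of the
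elements \(e\) that carry a label \(\x_e\in[k]=\{1,\ldots,k\}\).
We write \(\x\preceq\y\) when \(\y\) agrees with \(\x\) on \(\supp(\x)\).
For a real function \(f\) on assignments and \(e\notin\supp(\x)\), let
\(\Delta_{e,i}f(\x)\) be the change in \(f\) when \(e\) receives label \(i\).
By the characterization of Ward and \v Zivn\'y~\cite[Theorem 7]{wz},
\(f\) is \emph{monotone \(k\)-submodular} exactly when
\begin{equation}\label{eq:ksub}
 \Delta_{e,i}f(\x)\ge\Delta_{e,i}f(\y)\ge0
 \qquad(\x\preceq\y,\ e\notin\supp(\y),\ i\in[k]).
\end{equation}
All objectives in this paper are nonnegative and satisfy~\eqref{eq:ksub}.
A randomized algorithm has \emph{ratio} \(\alpha\) if, on every such \(f\),
its output has expected value at least \(\alpha\OPT\), where \(\OPT=\max f\).
Let \(Q_k(n,\alpha)\) be the least worst-case number of value queries made by
an algorithm with ratio \(\alpha\).

Put \(\alpha_k=k/(2k-1)\). Iwata, Tanigawa, and Yoshida~\cite{ity} reach ratio
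\(\alpha_k\) with \(O(kn)\) queries. Chen~\cite{chen} recently proved that
this is the threshold:
\(Q_k(n,\alpha_k+\varepsilon)\ge\frac\varepsilon2e^{\varepsilon^2n/8}-1\).
That bound stays below \(e^{n/32}\) for every \(k\), whereas exhaustive search
costs \(k^n\). We locate the complexity between these two extremes.

Let \(d(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}\) and
\(D(\rho)=d(\rho\|1/k)\). Define two continuous functions on \([\alpha_k,1]\):
\[
 U_k(\alpha)=D\Bigl(2-\frac1\alpha\Bigr),\qquad
 L_k(\alpha)=
 \begin{cases}
  \alpha\,U_k(\alpha), & \alpha\le\frac{k}{k+1},\\[2pt]
  (3\alpha-2)\ln(k-1), & \frac{k}{k+1}\le\alpha\le1-\frac{2}{3k},\\[2pt]
  D\bigl(\frac{3\alpha-1}{2}\bigr), & \alpha\ge1-\frac{2}{3k}.
 \end{cases}
\]
Both vanish at \(\alpha_k\) and equal \(\ln k\) at \(1\).

\begin{theorem}\label{thm:main}
For all \(k\ge2\), \(n\ge1\), and
\(\alpha=\alpha_k+\varepsilon\in[\alpha_k,1]\), with absolute implied
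constants,
\begin{equation}\label{eq:main}
 nL_k(\alpha)-O(\ln(kn))\le\ln\bigl(1+Q_k(n,\alpha)\bigr)
 \le nU_k(\alpha)+O\bigl(n^{2/3}\ln(kn)\bigr).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] \(L_k\le U_k\le\frac94L_k\), and both are
 \(\Theta(\varepsilon\ln(1+k\varepsilon))\).
\item[(ii)] For every \(\xi\in(0,1)\) there is \(K\) such that, whenever
 \(k\varepsilon\ge K\), the upper bound in~\eqref{eq:main} holds with
 \((1+\xi)L_k(\alpha)\) in place of \(U_k(\alpha)\).
\item[(iii)] For quantum algorithms, \eqref{eq:main} and \textup{(ii)} hold
 with \(L_k\) and \(U_k\) halved.
\end{enumerate}
\end{theorem}

Here \(k\) may grow with \(n\). As \(k\varepsilon\to\infty\), we have
\(L_k(\alpha)=(2+o(1))\varepsilon\ln(k\varepsilon)\). Thus, for fixed
\(\alpha\in(1/2,1]\),
\[
 Q_k(n,\alpha)=k^{(2\alpha-1+o(1))n}\qquad(k,n\to\infty).
\]
For fixed \(k\) and \(\alpha_k<\alpha<1\), we do not determine the exact
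exponent. The remaining factor is \(1/\alpha\) when \(\alpha\le k/(k+1)\),
and at most \(9/4\) otherwise.

A query bound says nothing about algorithms that can read a description of
\(f\). Our second theorem covers them. In the \emph{explicit problem}, the
input is a Boolean circuit of size \(S\) that computes \(f\), with the promise
that~\eqref{eq:ksub} holds. We use the randomized forms of the Exponential
Time Hypothesis (ETH) and of its strong version (SETH). The first excludes
time \(2^{cN}\) for 3-SAT on \(N\) variables, for some \(c>0\). The second
excludes time \(2^{cN}\) for CNF-SAT, up to polynomial factors, for every
\(c<1\).

\begin{theorem}\label{thm:explicit}
The following hold for randomized algorithms for the explicit problem.
\begin{enumerate}
\item[(a)] Fix \(k\ge2\) and \(\alpha\in(\alpha_k,1]\). Ratio \(\alpha\) is
 impossible in polynomial time unless \(\mathrm{NP}=\mathrm{RP}\). Under ETH
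 it is impossible in time \(2^{cn}\poly(S)\), for some \(c=c(k,\alpha)>0\).
\item[(b)] Fix \(\alpha\in(1/2,1]\), and let \(k\) be part of the input.
 Ratio \(\alpha\) is achievable in time \(k^{(2\alpha-1)n}\poly(k,S)\).
 Under SETH, the constant \(2\alpha-1\) cannot be lowered.
\end{enumerate}
\end{theorem}

Our hard functions extend those of Chen~\cite{chen}, who obtained a
two-variable kernel with a one-sided cutoff from a function of Burkholder.
His cutoff has slope \(1/k\). We make the slope a parameter, which lets one
Chernoff bound hide queries of all sizes at a much better rate. We also make
the kernel linear near the origin, so that a large cutoff wastes no value.
The algorithm repeats a randomized labeling pass. Its analysis adds to the
hybrid argument of~\cite{ity} a one-step inequality, Lemma~\ref{lem:step},
that trades relative entropy for approximation ratio.

\paragraph{Related work.}
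Oracle bounds from a hidden partition go back to Feige, Mirrokni, and
Vondr\'ak~\cite{fmv}, and for \(k\)-submodular functions to~\cite{ity}.
Dobzinski and Vondr\'ak~\cite{dv} turned such bounds into computational
hardness by hiding a unique SAT witness in a list-decodable code.
Theorem~\ref{thm:explicit} applies their method to our kernel.
Jiang et al.~\cite{jiang} proved exponential quantum bounds for ordinary
submodular maximization. Relative-entropy exponents for exponential-time
approximation appear in the work of Kulik and Shachnai~\cite{ks} and of
Esmer et al.~\cite{esmer}. The link between relative entropy and sample size
that we use is standard; see Chatterjee and Diaconis~\cite{cd}.
Without monotonicity, Aggarwal~\cite{aggarwal} approaches ratio \(\alpha_k\)
for \(k\ge5\). Our lower bounds apply to that larger class as well.

\section{Construction and proof of the lower bound}\label{sec:lower}
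\paragraph{Overview.}
We hide a random full assignment \(\sigma\). The value of a query depends on
the fraction \(x\) of elements labeled as in \(\sigma\) and the fraction \(y\)
labeled differently. Unless \(x>\beta(x+y)+\delta\), it depends on \(x+y\)
alone and is at most \((1+\delta)/(2-\beta)\) times the optimum. For a given
ratio, we then choose \(\beta\) and \(\delta\) to make this inequality
unlikely.

\paragraph{The kernel.}
Let \(0<\beta\le1/2\) and \(0\le\delta<1-\beta\). Put
\(t_0=\delta/(1-\beta)\) and, for \(t\in[0,1]\),
\[
 u(t)=\min\Bigl\{1,\Bigl(\frac{1-t}{1-t_0}\Bigr)^{1-\beta}\Bigr\},
 \qquad g(t)=\int_0^tu(z)\,dz.
\]
Then
\begin{equation}\label{eq:g1}
 g(1)=t_0+\frac{1-t_0}{2-\beta}=\frac{1+\delta}{2-\beta}.
\end{equation}
On the triangle \(x,y\ge0\), \(x+y\le1\), define the continuous function
\begin{equation}\label{eq:kernel}
 H(x,y)=g(s)+(x+y-s)\,u(s),\qquad
 s=\min\Bigl\{x+y,\frac{y+\delta}{1-\beta}\Bigr\}.
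\end{equation}
Note that \(s<x+y\) exactly when \(x>\beta(x+y)+\delta\).

\begin{lemma}\label{lem:kernel}
Where \(x+y<1\), the derivatives \(H_x\) and \(H_y\) are continuous, lie in
\([0,1]\), and are nonincreasing in each variable. Also
\(0=H(0,0)\le H\le H(1,0)=1\).
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:grad}
 H_x=u(s),\qquad H_y=\frac{1-x-y}{1-s}\,u(s).
\end{equation}
Where \(s=x+y\), this holds because \(H=g(x+y)\). Where \(s<x+y\), we have
\(s=(y+\delta)/(1-\beta)\ge t_0\), so \(\partial_y\,u(s)=-u(s)/(1-s)\).
Differentiating~\eqref{eq:kernel} gives \(H_x=u(s)\) and
\(H_y=u(s)-(x+y-s)u(s)/(1-s)\), as claimed. The expressions
in~\eqref{eq:grad} are continuous across the line separating the two regions,
and they lie in \([0,1]\).

Since \(s\) is nondecreasing in each variable, \(H_x\) is nonincreasing.
So is \(H_y\) where \(s=x+y\). In the other region \(s\) does not depend on
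\(x\), and \(H_y\) is a constant multiple of \((1-x-y)(1-s)^{-\beta}\).
This decreases in \(x\), and
\[
 \partial_y\ln H_y=-\frac1{1-x-y}+\frac{\beta}{1-\beta}\cdot\frac1{1-s}\le0,
\]
because \(\beta\le1/2\) and \(1-x-y\le1-s\). An axis-parallel segment meets
the separating line in at most one point, so continuity gives monotonicity
along the whole segment.

Finally, the derivative bounds give \(0\le H\le x+y\le1\), and
\(H(1,0)=t_0+(1-t_0)=1\).
\end{proof}

\paragraph{The hidden functions.}
For \(\sigma\in[k]^V\) and an assignment \(\x\), let \(m=|\supp(\x)|\) and
\(C=|\{e:\x_e=\sigma_e\}|\), and put
\[
 f_\sigma(\x)=H\Bigl(\frac Cn,\frac{m-C}{n}\Bigr),\qquad
 f_0(\x)=g\Bigl(\frac mn\Bigr).
\]
Call \(\x\) \emph{revealing} for \(\sigma\) if \(C>\beta m+\delta n\).

\begin{lemma}\label{lem:valid}
The functions \(f_\sigma\) and \(f_0\) are nonnegative and
satisfy~\eqref{eq:ksub}, and \(\max f_\sigma=1\). If \(\x\) is not revealing,
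then \(f_\sigma(\x)=f_0(\x)\le g(1)\).
\end{lemma}
\begin{proof}
The marginal \(\Delta_{e,i}f_\sigma(\x)\) is an integral over a segment of
length \(1/n\). The integrand is \(H_x\) if \(i=\sigma_e\), and \(H_y\)
otherwise. Extending \(\x\) translates the segment by a nonnegative vector.
Lemma~\ref{lem:kernel} therefore gives~\eqref{eq:ksub}, as well as
\(0\le f_\sigma\le f_\sigma(\sigma)=1\). For \(f_0\), use that \(g\) is
nondecreasing and concave. The last assertion is the case \(s=x+y\)
of~\eqref{eq:kernel}.
\end{proof}

\begin{lemma}\label{lem:tail}
For each \(\alpha\in(\alpha_k,1)\) there are admissible \(\beta,\delta\) with
\(g(1)=\alpha\) such that, for uniformly random \(\sigma\), every fixed
assignment is revealing with probability at most \(e^{-nL_k(\alpha)}\).
\end{lemma}
\begin{proof}
Put \(\rho=2-1/\alpha\). Given \(0<\beta\le\min\{1/2,\rho\}\), take
\(\delta=(2-\beta)\alpha-1\). Then \(0\le\delta<1-\beta\), and \(g(1)=\alpha\)
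by~\eqref{eq:g1}. Let \(\Lambda(\lambda)=\ln(1-1/k+e^\lambda/k)\).
The count \(C\) is a sum of \(m\) independent indicators of mean \(1/k\), so
for \(\lambda\ge0\) Markov's inequality gives
\begin{equation}\label{eq:chernoff}
 \Prob[C>\beta m+\delta n]\le
 \exp\bigl(-\lambda\delta n+m(\Lambda(\lambda)-\lambda\beta)\bigr).
\end{equation}
We use two facts. First, \(D(r)=\max_\lambda(\lambda r-\Lambda(\lambda))\),
with maximizer \(\lambda_r=\ln\frac{r(k-1)}{1-r}\). Second,
\(\Lambda(\lambda)-\lambda/2\) has the sign of
\((e^{\lambda/2}-1)(e^{\lambda/2}-k+1)\). It is therefore nonpositive for
\(0\le\lambda\le\lambda_{1-1/k}=2\ln(k-1)\) and nonnegative afterwards.

If \(\alpha\le k/(k+1)\), then \(1/k<\rho\le1-1/k\). Take
\(\lambda=\lambda_\rho\) and \(\beta=\Lambda(\lambda)/\lambda\). The two facts
give \(0<\beta\le\min\{1/2,\rho\}\). The coefficient of \(m\)
in~\eqref{eq:chernoff} vanishes, and
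\(\lambda\delta=\alpha(\lambda\rho-\Lambda(\lambda))=\alpha D(\rho)\).

In the other two ranges \(\alpha\ge2/3\), so we may take \(\beta=1/2\) and
\(\delta=(3\alpha-2)/2\). For the middle range, \(\lambda=2\ln(k-1)\) again
cancels the coefficient of \(m\), and \(\lambda\delta=(3\alpha-2)\ln(k-1)\).
For the last range, put \(r=\delta+1/2=(3\alpha-1)/2\ge1-1/k\) and
\(\lambda=\lambda_r\). The coefficient of \(m\) is now nonnegative, so the
right side of~\eqref{eq:chernoff} is largest at \(m=n\), where it equals
\(e^{-nD(r)}\).
\end{proof}

\paragraph{Indistinguishability.}
We first record a continuity estimate. With \(h\) the binary entropy,
\(D(\rho)=\ln k-h(\rho)-(1-\rho)\ln(k-1)\) and
\(|h(\rho)-h(\rho')|\le h(|\rho-\rho'|)\). Hence, for
\(|\alpha-\alpha'|\le\eta\le1\),
\begin{equation}\label{eq:modulus}
 |L_k(\alpha)-L_k(\alpha')|+|U_k(\alpha)-U_k(\alpha')|=O(\eta\ln(k/\eta)).
\end{equation}

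Take an algorithm with ratio \(\alpha\) and \(Q\) queries, and put
\(\alpha'=\alpha-1/n\). If \(\alpha'\le\alpha_k\), the lower bound
in~\eqref{eq:main} is trivial by~\eqref{eq:modulus}. Otherwise use the kernel
that Lemma~\ref{lem:tail} provides for \(\alpha'\), and let
\(\pi=e^{-nL_k(\alpha')}\). By Lemma~\ref{lem:valid}, the output on
\(f_\sigma\) must be revealing with probability at least \(1/n\).

Fix the algorithm's coins. Its run on \(f_0\) determines at most \(Q\) queries
and one output, none of which depends on \(\sigma\). If none of them is
revealing, then by induction on the queries the run on \(f_\sigma\) is
identical, and its output is not revealing. A union bound and an average over
the coins give \(1/n\le(Q+1)\pi\). With~\eqref{eq:modulus}, this is the lower
bound in~\eqref{eq:main}.

For a quantum algorithm we use the hybrid argument of Bennett et
al.~\cite{bbbv}. In the run on \(f_0\), let \(a_j(\sigma)\) be the norm of the
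part of the state whose \(j\)th query is revealing. Define \(a_{Q+1}(\sigma)\)
in the same way for the output. Then \(\E_\sigma a_j^2\le\pi\) for each \(j\).
Switching the oracle calls to \(f_\sigma\) one at a time moves the final state
by at most \(2\sum_{j\le Q}a_j\). By Minkowski's inequality, the output on
\(f_\sigma\) is revealing with probability at most
\[
 \E_\sigma\Bigl(a_{Q+1}+2\sum_{j\le Q}a_j\Bigr)^2\le(2Q+1)^2\pi.
\]
This proves the lower bound in Theorem~\ref{thm:main}(iii).

\section{Algorithm and proof of the upper bound}\label{sec:upper}
\paragraph{Overview.}
A pass labels the elements in random order, drawing each label from a
distribution \(p\) computed from the current marginals. In the analysis we
bias \(p\) toward the optimal label. The biased pass has a better ratio, and
its relative entropy to the real pass bounds the number of repetitions needed.
The difficulty is that one \(p\) must serve all \(k\) possible optimal labels.

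\paragraph{One step.}
Write \(\KL(r\|p)=\sum_jr_j\ln(r_j/p_j)\).

\begin{lemma}\label{lem:step}
Let \(\rho\in[1/k,1]\) and \(B\ge0\), with \(B=0\) if \(\rho=1/k\). For every
\(v\in\R_{\ge0}^k\) there is a distribution \(p\) on \([k]\) with the
following property. For each \(i\in[k]\), some distribution \(r\) satisfies
\begin{equation}\label{eq:step}
 \KL(r\|p)\le D(\rho),\qquad
 (B+1-r_i)\,v_i\le(B+1-\rho)\sum_jr_jv_j.
\end{equation}
\end{lemma}
\begin{proof}
If \(\rho=1\), take \(p\) uniform and \(r\) concentrated on \(i\). If \(v=0\),
take any \(r=p\). Assume now that \(\rho<1\) and \(v\ne0\).

\emph{The available bias.} Suppose first that \(\rho>1/k\). For
\(0<t<e^{-D(\rho)}\), let \(s\in(t,1)\) solve \(d(s\|t)=D(\rho)\), and put
\[
 R(t)=\frac{(1-t)s}{1-s},\qquad R(0)=0.
\]
The function \(R\) is continuous and tends to infinity as
\(t\to e^{-D(\rho)}\). We show that \(R\) is increasing and \(tR(t)\) is
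convex. Put
\[
 \lambda=\ln\frac{R(t)}t>0,\qquad \omega=\frac t{1-t},\qquad
 a=\frac{1-e^{-\lambda}}\lambda,\qquad b=\frac{e^\lambda-1}\lambda-1.
\]
Implicit differentiation gives \(\lambda\,ds/dt=(s-t)/(t(1-t))\).
Substituting \(s=te^\lambda/(1-t+te^\lambda)\), we obtain
\[
 \kappa:=\frac{d\ln R}{d\ln t}
 =\frac{(1-t+te^\lambda)a-t}{1-t}=a+\omega b>0.
\]
Let a dot denote \(d/d\ln t\), and let \(a',b'\) be derivatives in
\(\lambda\). Then \(\dot\lambda=\kappa-1\) and
\[
 \dot\kappa=(a'+\omega b')(\kappa-1)+\omega(1+\omega)b.
\]
From \(a=\int_0^1e^{-\lambda z}dz\) and \(b=\sum_{j\ge1}\lambda^j/(j+1)!\) we
read off
\[
 -\tfrac12\le a'\le0,\qquad 0\le b'\le\tfrac12+b,\qquad
 0\le1-a\le\min\{1,\lambda/2\}\le\min\{1,b\}.
\]
Thus \(a'(\kappa-1)\ge-\kappa/2\) and
\(b'(\kappa-1)\ge-b'(1-a)\ge-3b/2\). It follows that
\(\dot\kappa\ge-\kappa/2-\omega b/2\ge-\kappa\). The derivative of \(tR(t)\)
is \(R(1+\kappa)\), and the derivative of the latter in \(\ln t\) is
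\(R(\kappa+\kappa^2+\dot\kappa)\ge0\). This proves convexity.
When \(\rho=1/k\), we put \(R(t)=t\) on \([0,1]\), which has the same two
properties.

\emph{The choice of \(p\).} Let
\[
 \psi(t)=B+1-\rho t-(1-\rho)R(t).
\]
Then \(\psi\) is strictly decreasing, \(t\psi(t)\) is concave, and
\(\psi(1/k)=B+1-\rho>0\). Also \(\psi\) vanishes at some \(t_1\in(1/k,1]\).
For \(\nu>0\), let \(p_j(\nu)\) be the least \(t\in[0,t_1]\) with
\(v_j\psi(t)\le\nu\). It is continuous in \(\nu\) and vanishes for large
\(\nu\). If \(v_j>0\), it tends to \(t_1\) as \(\nu\to0\). We can therefore
fix \(\nu>0\) with
\[
 \nu=\psi(1/k)\sum_jp_jv_j,\qquad p_j=p_j(\nu).
\]
Whenever \(p_j>0\) we have \(v_j=\nu/\psi(p_j)\). Hence
\(\sum_jp_j/\psi(p_j)=1/\psi(1/k)\). For \(P=\sum_jp_j\), the Cauchy--Schwarz
and Jensen inequalities give
\[
 P^2\le\sum_j\frac{p_j}{\psi(p_j)}\cdot\sum_jp_j\psi(p_j)
 \le\frac{P\,\psi(P/k)}{\psi(1/k)}.
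\]
Since \(\psi\) decreases, this forces \(P\le1\). Increase the entries of \(p\)
within \([0,t_1]\) until they sum to \(1\). Afterwards we still have
\begin{equation}\label{eq:p}
 v_i\psi(p_i)\le\nu\le(B+1-\rho)\sum_jp_jv_j\qquad(i\in[k]).
\end{equation}

\emph{The choice of \(r\).} Given \(i\), put \(Z=1-p_i+R(p_i)\),
\(r_i=R(p_i)/Z\), and \(r_j=p_j/Z\) for \(j\ne i\). Then
\(\KL(r\|p)=d(r_i\|p_i)\le D(\rho)\) by the definition of \(R\).
Multiplied by \(Z\), the second inequality in~\eqref{eq:step} reads
\[
 (BZ+1-p_i)v_i\le(B+1-\rho)\Bigl(\sum_jp_jv_j+(R(p_i)-p_i)v_i\Bigr).
\]
Collecting the terms in \(v_i\) turns it into~\eqref{eq:p}.
\end{proof}

\paragraph{Passes and repetitions.}
We allow the bias to be spent on only the first \(\tau\) fraction of a pass.

\begin{lemma}\label{lem:algorithm}
Let \(\tau\in[0,1]\), \(\rho\in[1/k,1]\), and
\[
 A(\tau,\rho)=\alpha_k+\bigl(1-(1-\tau)^{2-\rho}\bigr)
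 \Bigl(\frac1{2-\rho}-\alpha_k\Bigr).
\]
Ratio \(A(\tau,\rho)-n^{-1/3}\) is achievable with
\(\exp\bigl(n\tau D(\rho)+O(n^{2/3}\ln(kn))\bigr)\) queries. For quantum
queries, the term \(n\tau D(\rho)\) can be halved.
\end{lemma}
\begin{proof}
\emph{Weights.} Let \(\ell=\lceil\tau n\rceil\). Put \(\rho_j=\rho\) for
\(j\le\ell\) and \(\rho_j=1/k\) for \(j>\ell\). Starting from
\(w_n=1/(2-\rho_n)\), define backwards
\[
 B_j=\frac1{w_j}-(2-\rho_j),\qquad w_{j-1}=w_j+\frac{w_jB_j}{n-j+1}.
\]
If \(\ell=n\), every \(w_j\) equals \(1/(2-\rho)\). Otherwise \(w_j=\alpha_k\)
for \(j\ge\ell\), and for \(j\le\ell\),
\[
 \frac1{2-\rho}-w_{j-1}
 =\Bigl(1-\frac{2-\rho}{n-j+1}\Bigr)\Bigl(\frac1{2-\rho}-w_j\Bigr).
\]
The first factor on the right is nonnegative because \(n-j+1\ge2\). It is at
most \((\frac{n-j}{n-j+1})^{2-\rho}\) by Bernoulli's inequality. In both cases
we conclude that \(\alpha_k\le w_j\le1\), that \(B_j\ge0\) with equality when
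\(\rho_j=1/k\), and that \(w_0\ge A(\tau,\rho)\).

\emph{The pass.} Begin with the empty assignment \(\x^0\). At step \(j\),
choose a uniformly random unlabeled element \(e\) and query its marginals
\(v_i=\Delta_{e,i}f(\x^{j-1})\). Obtain \(p\) from Lemma~\ref{lem:step} with
parameters \(\rho_j,B_j\). Form \(\x^j\) by giving \(e\) label \(i\) with
probability \(\hat p_i=(np_i+1/k)/(n+1)\).

Fix an optimal assignment \(\oo\) with full support. The \emph{biased pass},
used only in the analysis, draws the label instead from the distribution \(r\)
that Lemma~\ref{lem:step} gives for \(i=\oo_e\).

\emph{Value of the biased pass.} Let \(\oo^j\) agree with \(\x^j\) on its
support and with \(\oo\) elsewhere, and put
\(\Phi_j=(1-w_j)f(\x^j)+w_jf(\oo^j)\). Then
\begin{align*}
 \Phi_j-\Phi_{j-1}
 &=(1-w_j)\bigl(f(\x^j)-f(\x^{j-1})\bigr)
   -w_j\bigl(f(\oo^{j-1})-f(\oo^j)\bigr)\\
 &\quad-\frac{w_jB_j}{n-j+1}\bigl(f(\oo^{j-1})-f(\x^{j-1})\bigr).
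\end{align*}
Condition on \(\x^{j-1}\) and write \(i=\oo_e\). If \(e\) receives label
\(i\), then \(\oo^j=\oo^{j-1}\). Otherwise, by~\eqref{eq:ksub}, erasing \(e\)
from \(\oo^{j-1}\) loses at most \(v_i\), and relabeling it loses nothing.
Also by~\eqref{eq:ksub},
\(f(\oo^{j-1})-f(\x^{j-1})\le(n-j+1)\,\E_e[v_i]\). Therefore
\[
 \E[\Phi_j-\Phi_{j-1}]\ge
 \E_e\Bigl[(1-w_j)\sum_{i'}r_{i'}v_{i'}-w_j(B_j+1-r_i)v_i\Bigr]\ge0,
\]
by~\eqref{eq:step} and the identity \(w_j(B_j+1-\rho_j)=1-w_j\). Since
\(\Phi_n=f(\x^n)\) and \(\Phi_0\ge w_0\OPT\), the biased pass has expected
value at least \(w_0\OPT\).

\emph{Change of measure.} Let \(W\) be the logarithm of the ratio between the
biased and real probabilities of a transcript. It is a sum of \(n\) terms
\(\ln(r_i/\hat p_i)\), where now \(i\) is the label drawn. Under the biased
law, the \(j\)th term has conditional mean at most \(D(\rho_j)+1/n\). Its
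conditional second moment is at most \(\ln^2(k(n+1))+1\), because
\(\hat p_i\ge1/(k(n+1))\) and \(z\ln^2z\le1\) on \((0,1]\). Put
\(\eta=n^{-1/3}\). Chebyshev's inequality for the martingale part of \(W\)
gives a number
\[
 M=\ell D(\rho)+O(n^{2/3}\ln(kn))
\]
such that \(W\le M\) with biased probability at least \(1-\eta/3\).

The algorithm performs \(T=\lceil2e^M\ln(3/\eta)\rceil\) independent real
passes and returns the best result. For the analysis, mark a pass with
probability \(e^{W-M}\) if \(W\le M\), and never otherwise. Each pass is marked
with probability at least \(e^{-M}/2\), so some pass is marked with
probability at least \(1-\eta/3\). The first marked pass has the biased law
conditioned on \(W\le M\). The expected output value is thus at least
\[
 (1-\eta/3)(w_0-\eta/3)\OPT\ge(w_0-2\eta/3)\OPT,
\]
and the number of queries is \(O(knT)\).

A quantum algorithm fixes the coins of all \(T\) passes in advance. The
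maximum-finding procedure of D\"urr and H\o yer~\cite{dh}, repeated
\(O(\ln(3/\eta))\) times, finds the best pass with probability at least
\(1-\eta/3\). It evaluates \(O(\sqrt T\ln(3/\eta))\) passes.
\end{proof}

\paragraph{Comparing the exponents.}
We now finish the proof of Theorem~\ref{thm:main}. Let
\(\alpha'=\alpha+n^{-1/3}\). If \(\alpha'\le1\), apply
Lemma~\ref{lem:algorithm} with \(\tau=1\) and \(\rho=2-1/\alpha'\), so that
\(A(\tau,\rho)=\alpha'\). If \(\alpha'>1\), query all \(k^n=e^{nU_k(1)}\) full
assignments. In both cases~\eqref{eq:modulus} gives the upper bound
in~\eqref{eq:main}.

In the quantum case with \(\alpha'>1\), the upper bound is understood in the
usual bounded-error sense when \(\alpha>1-2^{-n}\). Maximum finding over the
full assignments, repeated \(n\) times, returns an optimum with probability at
least \(1-2^{-n}\) using \(O(nk^{n/2})\) queries. For all smaller \(\alpha\),
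the quantum guarantee holds in expectation, as defined.

\emph{Part (i).} Letting \(n\to\infty\) in~\eqref{eq:main} gives
\(L_k\le U_k\). For \(\alpha\le k/(k+1)\) we have \(U_k=L_k/\alpha\le2L_k\).
Suppose that \(\alpha>k/(k+1)\), and put \(\rho=2-1/\alpha\).

If \(k\ge3\), then \(D(\rho)\le(2\rho-1)\ln k\) on \([1-1/k,1]\), since \(D\)
is convex and the inequality holds at both endpoints. Also
\[
 L_k(\alpha)\ge(3\alpha-2)\ln(k-1)=\alpha(2\rho-1)\ln(k-1).
\]
In the last range this follows from \(D(r)\ge\lambda r-\Lambda(\lambda)\) at
\(\lambda=2\ln(k-1)\). Hence
\begin{equation}\label{eq:high}
 \frac{U_k(\alpha)}{L_k(\alpha)}
 \le\Bigl(1+\frac1k\Bigr)\frac{\ln k}{\ln(k-1)}\le\frac43\log_23<\frac94.
\end{equation}
If \(k=2\), put \(z=3-2/\alpha\in(0,1]\). Then \(U_2=D(\frac{1+z}2)\) and
\(L_2=D(\frac{1+\alpha z}2)\). The series
\(D(\frac{1+z}2)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\) has coefficients summing
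to \(\ln2\), so it lies between \(z^2/2\) and \((1+2z^2/5)z^2/2\). Thus
\[
 \frac{U_2}{L_2}\le\frac{1+2z^2/5}{\alpha^2}
 \le\frac94\Bigl(1+\frac z3\Bigr)^2\Bigl(1-\frac z3\Bigr)^2\le\frac94.
\]

For the order of growth, write
\[
 D\Bigl(\frac1k+\theta\Bigr)=\int_0^\theta\ln(1+kz)\,dz
 +\int_0^\theta\ln\frac{k-1}{k-1-kz}\,dz.
\]
Let \(J=\theta\ln(1+k\theta)\). The first integral lies between
\(\max\{J/2,J-\theta\}\) and \(J\). The second lies between \(0\) and
\(2\theta^2\le2J\). Therefore
\begin{equation}\label{eq:growth}
 D(1/k+\theta)=\Theta(J),\qquad D(1/k+\theta)=J+O(\theta).
\end{equation}
For \(U_k(\alpha)\) we have
\(\theta=\varepsilon/(\alpha\alpha_k)\in[\varepsilon,4\varepsilon]\), which
completes~(i).

\emph{Part (ii).} We show that, when \(k\varepsilon\) is large in terms of
\(\xi\), there are \(\tau,\rho\) with \(A(\tau,\rho)\ge\alpha\) and
\(\tau D(\rho)\le(1+\xi)L_k(\alpha)\). Applying this at \(\alpha+n^{-1/3}\),
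as above, proves~(ii) and its quantum version.

If \(\alpha>k/(k+1)\), take \(\tau=1\) and \(\rho=2-1/\alpha\), and use the
first inequality in~\eqref{eq:high}. Otherwise put
\(\mu=\varepsilon/\alpha_k\le1-1/k\). By~\eqref{eq:growth},
\[
 L_k(\alpha)=\alpha D(1/k+\mu/\alpha)=\mu\bigl(\ln(1+k\mu)+O(1)\bigr).
\]
Since \(1-(1-\tau)^{2-\rho}\ge(2-\rho)\tau(1-\tau)^{1-\rho}\),\[
 A(\tau,\rho)-\alpha_k\ge\alpha_k\,\tau(1-\tau)^{1-\rho}(\rho-1/k).
\]
If \(\mu\le\xi/16\), take \(\tau=\xi/4\) and
\(\rho=1/k+\mu/(\tau(1-\tau))\le1\). If \(\mu>\xi/16\), take \(\rho=1\) and
\(\tau=\mu/(1-1/k)\). Either choice gives \(A(\tau,\rho)\ge\alpha\), and
by~\eqref{eq:growth},
\[
 \tau D(\rho)\le\frac{\mu}{1-\xi/4}\bigl(\ln(1+k\mu)+O_\xi(1)\bigr).
\]
For large \(k\mu\) this is at most \((1+\xi)L_k(\alpha)\).
Theorem~\ref{thm:main} follows.

\section{Explicit functions}\label{sec:explicit}
\paragraph{Overview.}
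As in Dobzinski and Vondr\'ak~\cite{dv}, we let \(\sigma\) encode the unique
solution of a SAT instance. To evaluate \(f_\sigma\), a circuit needs
\(\sigma\) only at revealing assignments, and there it can recover \(\sigma\)
by list decoding.

\paragraph{The reduction.}
Fix admissible rational \(\beta,\delta\) with
\(\alpha':=(1+\delta)/(2-\beta)<\alpha\). Call an injective map
\(\sigma:\{0,1\}^N\to[k]^n\) a \emph{suitable code} if it is computable in
time \(\poly(N)\) and has the following decoder. Given an assignment \(\x\),
the decoder produces, in deterministic time \(\poly(N)\), a list containing
every \(z\) for which \(\x\) is revealing for \(\sigma(z)\).

\begin{lemma}\label{lem:reduction}
Given a suitable code, CNF-SAT on \(N\) variables can be solved with one-sided
error in polynomial time, using \(O(N)\) calls to an algorithm with ratio
\(\alpha\). Each call is on a polynomial-size circuit with parameters \(k,n\).
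\end{lemma}
\begin{proof}
Valiant and Vazirani~\cite{vv} show that adding random parity constraints to
a satisfiable formula gives, with probability \(\Omega(1/N)\), a predicate
\(\varphi\) on the same \(N\) variables with exactly one solution \(z\).
Suppose that this happens. To evaluate \(f=f_{\sigma(z)}\) at \(\x\), run the
decoder and test \(\varphi\) on its list. If \(z\) is found, evaluate \(H\).
Otherwise \(\x\) is not revealing, and \(f(\x)=f_0(\x)\).

These values may be irrational, so we perturb and round. Fix a rational
\(0<c\le(\alpha-\alpha')/4\), and add
\[
 c\,\frac{m(2n+1-m)}{n(n+1)}\in[0,c],\qquad m=|\supp(\x)|.
\]
Every marginal is now at least \(2c/(n(n+1))\), and it drops by at least this
amount whenever another element is labeled. Rounding each value up by at most
\(c/(2n(n+1))\) therefore preserves~\eqref{eq:ksub}. We obtain a
polynomial-size circuit for a valid objective \(\tilde f\) with
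\(f\le\tilde f\le f+2c\).

On \(\tilde f\), the algorithm's output has expected \(f\)-value at least
\(\alpha-2c\). By Lemma~\ref{lem:valid} it is revealing with probability at
least \((\alpha-\alpha')/2\), and in that case decoding it finds \(z\).
Repeat the whole procedure \(O(N)\) times, stopping each call at its time
bound. Accept only when a satisfying assignment has been found and checked.
\end{proof}

\paragraph{A fixed number of labels.}
For Theorem~\ref{thm:explicit}(a), take \(\beta=1/k\) and a rational
\(\delta>0\) with \((1+\delta)\alpha_k<\alpha\). By
Lemma~\ref{lem:reduction}, it suffices to construct a suitable code with
\(n=O(N)\). A revealing assignment can be completed, using one common label on
all unlabeled elements, to a word that agrees with \(\sigma(z)\) in more than
\((1/k+\delta)n\) places. The decoder tries all \(k\) such completions. The
standard concatenated code handles these words. We give the details because
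\(k\) need not be a prime power.

Let \(F\) be a field whose size \(q\) is a power of two. Encode \(z\) as a
polynomial of degree at most \(\delta^4q/64\), and evaluate it on all of
\(F\). The least \(q\) that accommodates \(N\) bits has \(q\log q=O(N)\).
Replace each evaluation by an inner codeword in \([k]^{O(\log q)}\), chosen so
that any two inner codewords agree on at most a \(1/k+\delta^2/8\) fraction of
positions. A random inner code has this property with probability at least
\(1/2\) by Hoeffding's inequality, and the property can be checked in time
\(\poly(q)\). Thus \(n=O(N)\).

Represent a label by its indicator vector minus the constant vector \(1/k\).
The normalized inner product of two words is then their agreement fraction
minus \(1/k\). Suppose that \(J\) inner codewords each have agreement at least
\(1/k+\delta/2\) with one word. Cauchy--Schwarz applied to their sum gives
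\((J\delta/2)^2\le J+J^2\delta^2/8\), so \(J\le8/\delta^2\).

Listing these candidates in every block yields at most \(8q/\delta^2\) points
of \(F^2\). A codeword with overall agreement above \(1/k+\delta\) has
agreement at least \(1/k+\delta/2\) in at least \(\delta q/2\) blocks. Its
polynomial therefore passes through that many listed points. Given \(P\)
points, the algorithm of Guruswami and Sudan~\cite{gs} finds, in time
\(\poly(P,q)\), every polynomial of degree at most \(d\) that passes through
more than \(\sqrt{dP}\) of them. Here
\(\sqrt{dP}\le\delta q/\sqrt8<\delta q/2\), so the code is suitable.
This proves~(a).

\paragraph{Many labels.}
For the algorithm in Theorem~\ref{thm:explicit}(b), choose a uniformly random
set \(X\) of \(\lceil(2\alpha-1)n\rceil\) elements. For each labeling of
\(X\), complete the assignment with the algorithm of~\cite{ity}, and keep the
best result. Let \(\oo|_X\) be the restriction to \(X\) of an optimal full
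assignment. Its completion has expected value at least
\(f(\oo|_X)+(\OPT-f(\oo|_X))/2\). By~\eqref{eq:ksub},
\(\E f(\oo|_X)\ge(|X|/n)\OPT\). The ratio is therefore at least \(\alpha\).

Conversely, suppose that time \(k^{\gamma n}\poly(k,S)\) suffices, where
\(0\le\gamma<2\alpha-1\). Choose rationals \(R,\delta,\beta\) with
\(\gamma<R<\delta<2\alpha-1\), and with \(0<\beta\le1/2\) so small that
\((1+\delta)/(2-\beta)<\alpha\).

We use the folded Reed--Solomon codes of Guruswami and Rudra~\cite{gr}.
There is an integer \(s=s(R,\delta)\) such that, for every large prime \(q\),
these give a code of length \(n=\lfloor(q-1)/s\rfloor\) over an alphabet of
size \(k=q^s\), with at least \(k^{Rn}\) codewords. Encoding takes time
\(\poly(q)\). So does listing all codewords that agree with a given word in at
least \(\delta n\) places.

Take the least prime \(q\) with \(k^{Rn}\ge2^N\). By the prime number theorem,
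\(k^{Rn}=2^{(1+o(1))N}\), and \(k=\poly(N)\). Every completion of a revealing
assignment agrees with the hidden word in more than \(\delta n\) places, so
the code is suitable. Lemma~\ref{lem:reduction} now solves CNF-SAT in time
\(2^{(\gamma/R+o(1))N}\), up to polynomial factors. This contradicts SETH and
proves Theorem~\ref{thm:explicit}.

\end{document}
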